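# The price of decoding: memory, communication and privacy in control over the cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protocol of Sultangazin and Tabuada for control over the cloud, a plant disguises itself by a secret isomorphism that includes a state feedback. To undo this feedback, the plant needs a secret linear function of a state that it does not measure. We determine how much privacy, measured by dimension, survives when the plant keeps $q$ real numbers between sampling instants and receives $r$ extra real numbers per period from the cloud. Assuming that decoding is exact for all commands, we give an exact formula for every controllable and observable transmitted system. The bound covers all continuous decoders and all $C^1$ messages from the cloud, including nonlinear and time-varying ones, and a linear time-invariant scheme attains it. With $n$ states, $m$ inputs and $p$ outputs, full privacy requires $(q+m)(m+p+r)\ge m(n+m)$, and the least sufficient value of $q+r$ is $2\sqrt{mn}+O(m+p)$. On generic, sufficiently long runs, the same bound holds for every $C^1$ interactive randomized protocol with a finite-dimensional secret. An unbounded supply of precomputed pads breaks the bound: no writable memory is then needed between periods, and $O(m\log n)$ numbers per period suffice.

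## 1. Introduction

### 1.1. Motivation

A plant delegates its controller to the cloud in order to do less work itself. A privacy mechanism should therefore be judged both by what it hides and by what it leaves the plant to do.

Sultangazin and Tabuada [1] proposed that the plant transmit an isomorphic copy of its control problem. They measure privacy by the dimension of the set of problems consistent with what the cloud sees. Suppose that the cloud has no prior knowledge and the problem has no symmetries. They show that this dimension is then that of the whole group of isomorphisms.

The state feedback contributes $mn$ of these dimensions. It is the only part of the isomorphism that moves the poles. It is also the only part that the plant cannot undo from its current signals, since Step 6 of [1, Algorithm 1] uses the state and the plant measures only the output. There are two obvious remedies: the plant can run an observer of order $n-p$, or the cloud can send $n-p$ extra numbers in every period. We ask how far these costs can be reduced, and how much privacy is lost when they are reduced further.

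### 1.2. Related work

The method of [1] was extended to nonlinear predictive control in [2]. Hosseinalizadeh et al. [3] showed that a cloud that knows the cost to be block diagonal can remove the secret feedback. They also noted that the feedback can destroy observability. The limitation studied here uses no knowledge of the cost and comes only from the resources of the plant.

A linear time-invariant decoder that receives no help from the cloud is a functional observer [4]. Roman and Bullock [5] related the minimal order of such observers to partial realization, and Kimura [6] studied it geometrically. See [7] for recent work. The generic order with free poles, which our formula recovers for $r=0$, belongs to this classical theory, as does the row-scanning argument that we adapt. In those works the measurements are given. Here the cloud may design additional ones, which can be nonlinear, time-varying, or replies to queries.

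Counting the real numbers exchanged by a smooth protocol is the approach of Abelson [8]. Product trade-offs between client storage and online cost are known for private information retrieval with preprocessing [9], where the database is static and the alphabet finite. Section 5.2 uses the block partition from on-line convolution [10, 11] and an overlap argument in the spirit of [12].

### 1.3. Contributions

All results concern exact real arithmetic and decoders that are correct for every command sequence.

1. We compute the least privacy loss for every $q$, every $r$ and every controllable and observable system, over all continuous decoders and $C^1$ one-way messages (Theorem 4.3).
2. We attain this value with a linear time-invariant scheme whose initialization errors decay exponentially (Proposition 4.1).
3. We show that, for $C^1$ protocols with a finite-dimensional secret, unlimited queries and private randomness do not improve the bound on generic long runs (Theorem 5.1).
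4. We show that precomputed pads give full privacy with no memory and logarithmic traffic (Theorem 5.2). For generic systems with $n\ge 2m$, the number of secret multiplications used is optimal among affine protocols, up to a constant factor (Proposition 5.3).

## 2. Problem Definition

### 2.1. Plant dynamics and the secret gain

We work in the coordinates seen by the cloud. During handshaking, the cloud receives a problem $\Omega$ consisting of an affine system, a cost and constraints. As in [1], the system is controllable and observable. After translation by an equilibrium it reads

$$\Sigma:\qquad x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k, \tag{2.1}$$

where $x_k\in\mathbb R^n$, $v_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, $B$ is injective and $C$ is surjective. We call $v_k$, which is computed by the cloud, the *command*.

The physical problem is $\psi_*\Omega$, where $\psi=(P,F,G,S)$ is the inverse of the encoding isomorphism. Its state, input and output are $Px_k$, $Fx_k+Gv_k$ and $Sy_k$. Here $P$ and $S$ are invertible affine maps, $F$ is affine, and $G$ is linear and invertible. These quadruples form a Lie group $\mathcal G$.

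Following [1, Section 5], we assume that $\Omega$ has a trivial stabilizer in $\mathcal G$. The map $\psi\mapsto\psi_*\Omega$ is then an injective immersion [1, Section 4.2].

The physical input can be written as

$$Fx_k+Gv_k=G(v_k+Kx_k)+F(0),\qquad K\in\mathbb R^{m\times n}.$$

We call $K$ the *gain* of $\psi$. The state matrix of the physical plant is similar to $A-BK$. The plant knows $y_k$, $v_k$ and the constants in $\psi$, so decoding a command amounts to computing $Kx_k$.

### 2.2. Attack model and privacy objectives

The cloud follows the protocol and records all messages. It knows the resources of the plant but has no other prior knowledge about it. We grant it the exact state $x_k$ and treat estimation errors in Proposition 4.1.

A *word* is a real number. Memory means the words carried from one period to the next. Read-only constants, a clock and scratch space within a period are free.

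**Definition 2.1.** An *$r$-word hint rule* $\omega$ is a sequence of $C^1$ maps $w_k=\omega_k(x_0,v_0,\dots,v_k)\in\mathbb R^r$. The cloud sends $w_k$ together with $v_k$.

A *$q$-word decoder* for $K$ consists of continuous maps $\zeta,\alpha_k,\beta_k$ such that the recursion

$$z_0=\zeta(x_0),\qquad z_{k+1}=\alpha_k(z_k,y_k,w_k,v_k),\qquad z_k\in\mathbb R^q,$$

gives $\beta_k(z_k,y_k,w_k,v_k)=Kx_k$ for all $k$ along every trajectory of (2.1). We write $\mathcal F_q(\omega)$ for the set of gains that have such a decoder.

Some regularity is necessary, since a bijection $\mathbb R^n\to\mathbb R$ would store the state in one word. Correctness for all commands is a property of the decoding step in [1]. It lets the same decoder serve all references and constraints.

Throughout, dimension means Hausdorff dimension. It agrees with the usual dimension on manifolds and semialgebraic sets, and the dimension of a countable union is the supremum of the dimensions.

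All isomorphisms with gain in $\mathcal F_q(\omega)$ produce the same messages, and no other isomorphism can be in use. The group $\mathcal G$ is diffeomorphic to the product of the space of gains with another manifold. The uncertainty set of the cloud therefore has dimension

$$\dim\mathcal G-\big(mn-\dim\mathcal F_q(\omega)\big).$$

We call the quantity in parentheses the *privacy loss*. Zero loss is the guarantee of [1].

**Problem 2.2 (One-way hints).** Given $q$ and $r$, what is the least privacy loss?

**Problem 2.3 (Interaction).** Can the loss be reduced if the plant may query the cloud, draw private random numbers and hold any finite number of additional secret constants?

**Problem 2.4 (Pads).** Can it be reduced if the plant reads fresh precomputed secret constants in every period?

Section 4 solves the first problem and Section 5 treats the other two. Section 3 introduces the coordinates that we use.

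## 3. Unobserved subspaces

Write $a_+=\max\{a,0\}$. For $t\ge0$, define

$$Z_t=\bigcap_{i=0}^{t}\ker CA^i,\qquad h_t=\dim Z_t.$$

We always have $h_t\ge(n-(t+1)p)_+$, with equality for generic $(A,C)$.

**Lemma 3.1.** *Let $\nu_1,\dots,\nu_p$ be the observability indices of $(A,C)$. One can identify $\mathbb R^n$ linearly with the space of polynomial vectors $x(s)=(x_1(s),\dots,x_p(s))$ with $\deg x_j<\nu_j$, in such a way that*

$$Z_t=\{x:\deg x_j<\nu_j-1-t\ \text{ for all } j\},\qquad (Ax)(s)=s\,x(s)\ \text{ for }x\in Z_0.$$

*Here $\deg 0=-\infty$. In particular, $h_t=\sum_j(\nu_j-1-t)_+$.*

*Proof.* Apply Brunovský's normal form [13] to the dual pair. It gives coordinates in which $C$ reads the coefficients of $s^{\nu_j-1}$, up to an invertible matrix. It also gives an output injection after which $A$ discards those coefficients and multiplies by $s$. Output injection changes neither the spaces $Z_t$ nor the restriction of $A$ to $Z_0$. ∎

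Thus $Q(A)x=Q(s)x(s)$ whenever $x\in Z_t$ and $Q$ is a scalar polynomial of degree at most $t$.

The next two lemmas supply the hints and the memory of our scheme. Both use the fact that a matrix depending polynomially on parameters has maximal rank generically, if it has maximal rank once.

**Lemma 3.2.** *For generic $W\in\mathbb R^{r\times n}$, the spaces $\bar Z_t$ of the pair $(A,\bar C)$, where $\bar C=\begin{bmatrix}C\\ W\end{bmatrix}$, satisfy*

$$\dim\bar Z_t=(h_t-(t+1)r)_+\qquad\text{for all }t.$$

*Proof.* Only finitely many $t$ matter, so it suffices to find one $W$ for each $t$. Adding rows one at a time, we may take $r=1$.

Choose integers $0\le e_j\le(\nu_j-1-t)_+$ with sum $\min\{h_t,t+1\}$, and put $b_j=e_1+\dots+e_j$. Let $Wx$ be the sum, over the $j$ with $e_j>0$, of the coefficient of $s^{b_j-1}$ in $x_j$.

For $0\le i<e_j$, take the vector $x\in Z_t$ whose only nonzero component is $x_j=s^i$. The sequence $(WA^lx)_{l=0}^t$ has a single nonzero entry, at $l=b_j-1-i$. These positions are distinct for distinct $(j,i)$. Hence $x\mapsto(WA^lx)_{l=0}^t$ has rank $\min\{h_t,t+1\}$ on $Z_t$. ∎

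**Lemma 3.3.** *Let $\lambda_1,\dots,\lambda_q$ be distinct real numbers and $\ell_1,\dots,\ell_q\in\mathbb R^p$. Put*

$$Tx=\big(\ell_i^\top x(\lambda_i)\big)_{i=1}^q,\qquad N=\operatorname{diag}(\lambda_1,\dots,\lambda_q).$$

*Then $TA=NT+LC$ for a matrix $L$ depending continuously on $(\ell,\lambda)$. For generic $\ell$, we have $\dim(Z_t\cap\ker T)=(h_t-q)_+$ for all $t$.*

*Proof.* By Lemma 3.1, $TA-NT$ vanishes on $\ker C$. We can therefore take $L=(TA-NT)C^\dagger$, where $C^\dagger$ is the pseudoinverse.

Now fix $t$ and choose $0\le e_j\le(\nu_j-1-t)_+$ with sum $\min\{h_t,q\}$. Let $e_j$ of the vectors $\ell_i$ equal the $j$th unit vector. By Lagrange interpolation, $T$ has rank $\min\{h_t,q\}$ on $Z_t$. ∎

## 4. Solving the decoding problem

Divide the memory as evenly as possible among the inputs:

$$\mu_a=\left\lfloor\frac{q+a-1}{m}\right\rfloor,\quad a=1,\dots,m,\qquad\text{so that}\quad\sum_a\mu_a=q.$$

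We will show that the least privacy loss is

$$\Lambda(q,r)=\sum_{a=1}^m g(\mu_a),\qquad g(t)=\big(h_t-(t+1)r-q\big)_+. \tag{4.1}$$

By Lemma 3.1, $g$ is convex and nonincreasing. Hence, for nonnegative integers $t_a$,

$$\sum_a t_a\le q\quad\Longrightarrow\quad\sum_a g(t_a)\ge\Lambda(q,r). \tag{4.2}$$

### 4.1. Enforcing privacy

Fix $W$ as in Lemma 3.2. Apply Lemmas 3.1 and 3.3 to $(A,\bar C)$, after discarding dependent rows of $W$. This gives $TA=NT+L\bar C$. The plant chooses matrices $H$ and $E$ and uses the gain

$$K=HT+E\bar C. \tag{4.3}$$

> **Algorithm 1: Linear decoding**
>
> *Phase 1: Handshaking*
> 1. Plant and cloud: Exchange $\Omega$ as in [1] and agree on $W$.
> 2. Plant: Start from $z_0=Tx_0$.
>
> *Phase 2: Execution*
>
> 3. Plant: Send $y_k$.
> 4. Cloud: Send $v_k$ and $w_k=Wx_k$.
> 5. Plant: With $\bar y_k=(y_k,w_k)$, use $Hz_k+E\bar y_k$ as the value of $Kx_k$.
> 6. Plant: Set $z_{k+1}=Nz_k+L\bar y_k+TBv_k$.

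By induction $z_k=Tx_k$, so this is a $q$-word decoder.

**Proposition 4.1.** *Let $M$ be such that $A-MC$ is Schur stable. There is a submanifold of $\mathbb R^{m\times n}$ of dimension $mn-\Lambda(q,r)$ whose elements $K$ have the following properties.*

1. *Algorithm 1 decodes $K$, and $(A-BK,C)$ is observable.*
2. *Suppose that $z_0$ is arbitrary and that the cloud replaces $x_k$ by the estimate $\hat x_{k+1}=A\hat x_k+Bv_k+M(y_k-C\hat x_k)$, with $\hat x_0$ arbitrary. With the decoder connected to the physical plant, the decoding error tends to zero exponentially.*

*Proof.* Fix distinct $\lambda_i\in(-1,1)$ and a generic $\ell$. Partition $\{1,\dots,q\}$ into sets $I_a$ of sizes $\mu_a$. Take $E=0$, and let $H_{ai}=\epsilon\ne0$ if $i\in I_a$ and $H_{ai}=0$ otherwise. We compute the rank of $(H,E,\ell,\lambda)\mapsto K$ at this point through the annihilator of its differential, as in Terracini's lemma on secant varieties.

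A linear functional on gains has the form $K\mapsto\sum_aK_aX_a$, where $K_a$ is the $a$th row of $K$ and $X_a\in\mathbb R^n$. Its value on (4.3) is

$$\sum_{a,i}H_{ai}\,\ell_i^\top X_a(\lambda_i)+\sum_aE_a\bar CX_a.$$

The derivatives with respect to $E$, $\ell$, $H$ and $\lambda$ vanish exactly when, respectively, for every $a$,

$$X_a\in\bar Z_0,\qquad X_a(\lambda_i)=0\ \ (i\in I_a),\qquad \ell_i^\top X_a(\lambda_i)=0\ \ (\text{all }i),\qquad \ell_i^\top X_a'(\lambda_i)=0\ \ (i\in I_a).$$

The first two conditions say that $X_a=Y_a\prod_{i\in I_a}(s-\lambda_i)$ with $Y_a\in\bar Z_{\mu_a}$. The last two then say that $TY_a=0$. By Lemmas 3.2 and 3.3, the corank is

$$\sum_a\dim(\bar Z_{\mu_a}\cap\ker T)=\sum_ag(\mu_a)=\Lambda(q,r).$$

So the image of every neighborhood of the chosen point contains a submanifold of dimension $mn-\Lambda(q,r)$.

For the second property, put $e_k=z_k-Tx_k$, $\varepsilon_k=\hat x_k-x_k$ and $\bar W=\begin{bmatrix}0\\ W\end{bmatrix}$. The decoding error is $\Delta_k=He_k+E\bar W\varepsilon_k$, and the plant evolves by $x_{k+1}=Ax_k+Bv_k+B\Delta_k$. Therefore

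$$\varepsilon_{k+1}=(A-MC)\varepsilon_k-B\Delta_k,\qquad e_{k+1}=Ne_k+L\bar W\varepsilon_k-TB\Delta_k.$$

When $H=0$ and $E=0$, this system is block triangular and stable, and $K=0$. Stability, and observability of $(A-BK,C)$, are open conditions. Both therefore hold near the chosen point when $\epsilon$ is small. ∎

### 4.2. Quantifying privacy

#### 4.2.1. Preliminaries: gains compatible with given hints

The next lemma bounds the number of gains that one family of hints can serve. The content of the memory may depend on the gain in an arbitrary way.

**Lemma 4.2.** *Let $U\subset\mathbb R^n$ be open and nonempty, and let $\varphi_0,\dots,\varphi_q:U\to\mathbb R^r$ be $C^1$. Call $K$ compatible if there is a continuous map $\zeta:U\to\mathbb R^q$ such that, for all $x,x'\in U$ and $0\le t\le q$,*

$$\left.\begin{aligned}\zeta(x)&=\zeta(x'),\\ CA^ix&=CA^ix'\quad(i\le t),\\ \varphi_i(x)&=\varphi_i(x')\quad\ (i\le t)\end{aligned}\right\}\ \Longrightarrow\ KA^tx=KA^tx'. \tag{4.4}$$

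*The compatible gains form a set of dimension at most $mn-\Lambda(q,r)$.*

*Proof.* Fix a compatible $K$. List the scalar components of

$$Cx,\ \varphi_0(x),\ Kx,\quad CAx,\ \varphi_1(x),\ KAx,\quad\dots,\quad CA^qx,\ \varphi_q(x),\ KA^qx$$

in this order. On an open dense subset of $U$, the differential of every initial segment of the list has locally constant rank. Choose a point $x^0$ of this subset with rational coordinates.

Call a function *kept* if its differential at $x^0$ is independent of the preceding differentials. Let $I$ be the set of pairs $(b,t)$ for which $K_bA^tx$ is kept.

*Step 1: $|I|\le q$.* Complete the kept functions to a $C^1$ chart that maps a small neighborhood of $x^0$ onto a cube. Since the ranks are constant, every function that is not kept depends only on the kept functions preceding it.

Consider the slice through $x^0$ on which only the coordinates indexed by $I$ vary, and take two distinct points of it. The first listed function that separates them must be kept, so it is some $K_bA^tx$. All outputs and hints of index at most $t$ precede it, and hence agree at the two points. By (4.4), $\zeta$ separates the two points. Thus $\zeta$ is continuous and injective on a cube of dimension $|I|$, and invariance of domain gives $|I|\le q$.

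*Step 2: equations for $K$.* Let $t_a$ be the least $t$ with $(a,t)\notin I$. By Step 1, $\sum_at_a\le q$. Define

$$V_t=Z_t\cap\bigcap_{i\le t}\ker d\varphi_i(x^0),\qquad\text{so that}\quad\dim V_t\ge h_t-(t+1)r.$$

The row $K_aA^{t_a}$ is a linear combination of the preceding kept differentials. Restricting to $V_{t_a}$ removes the outputs and hints, and leaves

$$\Big(K_aA^{t_a}-\sum_{(b,t)}c_{abt}K_bA^t\Big)x=0\qquad\text{for all }x\in V_{t_a}. \tag{4.5}$$

The sum runs over the elements of $I$ that precede $(a,t_a)$, so it has at most $q$ terms. We retain (4.5) only for $a$ in the set $\mathcal A=\{a:g(t_a)>0\}$.

*Step 3: the equations are independent.* Fix arbitrary values of the coefficients $c$, and put

$$Q_{ab}(s)=\delta_{ab}s^{t_a}-\sum_tc_{abt}s^t.$$

A linear dependence among the retained equations, viewed as equations in $K$, is a family of vectors $X_a\in V_{t_a}$, $a\in\mathcal A$, with $\sum_aQ_{ab}(A)X_a=0$ for every $b$. Since $X_a\in Z_{t_a}$ and $\deg Q_{ab}\le t_a$, Lemma 3.1 turns this into

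$$\sum_{a\in\mathcal A}Q_{ab}(s)X_a(s)=0.$$

The coefficient of $s^{t_a}$ in $Q_{ab}$ is $1$ for $b=a$ and $0$ for $b>a$. Hence the determinant of $(Q_{ab})_{a,b\in\mathcal A}$ is a monic polynomial, and all $X_a$ vanish. For each $c$, we thus have $\sum_{a\in\mathcal A}\dim V_{t_a}$ independent linear equations.

*Step 4: counting.* The vector $c$ has at most $q|\mathcal A|$ entries. For fixed $x^0$ and $I$, the gains that satisfy the retained equations for some $c$ form a semialgebraic set. By the standard bounds for fibers and projections [14], its dimension is at most

$$mn-\sum_{a\in\mathcal A}(\dim V_{t_a}-q)\ \le\ mn-\sum_ag(t_a)\ \le\ mn-\Lambda(q,r),$$

where the last step is (4.2). There are only countably many pairs $(x^0,I)$. ∎

#### 4.2.2. Main results

**Theorem 4.3.** *Let $\Sigma$ be controllable and observable, and let $q,r\ge0$. For hint rules and decoders as in Definition 2.1,*

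$$\max_\omega\ \dim\mathcal F_q(\omega)=mn-\Lambda(q,r).$$

*Thus, when $\Omega$ has a trivial stabilizer, the largest attainable dimension of the uncertainty set is $\dim\mathcal G-\Lambda(q,r)$. Algorithm 1 attains it.*

*Proof.* Proposition 4.1 gives one inequality. For the other, fix $\omega$ and an initial state. By controllability, there are commands $v_0,\dots,v_{n-1}$, affine in $x\in\mathbb R^n$, that lead to $x_n=x$. Set all later commands to zero, so that $x_{n+t}=A^tx$.

The hints $\varphi_t(x)=w_{n+t}$ are $C^1$ and do not depend on the gain. If $K$ has a decoder, its memory $z_n$ is a continuous function of $x$, and correctness implies (4.4) for this function. Lemma 4.2 applies. ∎

The proof uses a single initial state, so the loss is not caused by initialization. The bound also holds for every hint rule separately. It therefore applies when the plant selects the rule after choosing its key.

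**Corollary 4.4.** *In the setting of Theorem 4.3:*

1. *Zero loss is attainable if and only if $h_\mu\le q+(\mu+1)r$, where $\mu=\lfloor q/m\rfloor$.*
2. *We have*
$$\max_\omega\ \dim\mathcal F_q(\omega)\le\min\{mn,\ (q+m)(m+p+r)-m^2\},$$
*with equality for generic $(A,C)$ when $m$ divides $q$.*
3. *The least value of $q+r$ that permits zero loss lies between $2\sqrt{mn}-2m-p$ and $2\sqrt{mn}+1$.*

*Proof.* The first claim holds because $g$ is nonincreasing and $\mu=\min_a\mu_a$.

For the second, sum the inequalities $g(\mu_a)\ge n-(\mu_a+1)(p+r)-q$. For generic $(A,C)$, each $g(\mu_a)$ is the positive part of the right-hand side. If $m$ divides $q$, all these terms are equal.

For the third, zero loss requires $(q+m)(m+p+r)\ge m(n+m)$. The inequality of arithmetic and geometric means gives the lower bound. For the upper bound, take $j=\lceil\sqrt{n/m}\,\rceil$, $q=m(j-1)$ and $r=\lceil n/j\rceil$. Then $h_{j-1}\le n\le jr$, and the first claim applies. ∎

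**Example.** For any system with $m=p=1$,

$$\Lambda(q,r)=\big(n+1-(q+1)(r+2)\big)_+.$$

The map $K\mapsto\det(sI-A+BK)$ is an affine bijection onto the monic polynomials of degree $n$. So $\Lambda$ counts the parameters of the physical characteristic polynomial that the cloud learns. For $n=99$, a plant with no memory and no hints gives away $98$ of the $99$ parameters. Each of the pairs $(q,r)=(49,0)$, $(9,8)$ and $(0,98)$ permits zero loss, and in none of them can an entry be lowered.

**Remark.** A decoder might be designed for one control law only, and extract information from the commands. Suppose that $v_0,\dots,v_q$ are $C^1$ functions of $x_0$ on some open set. Lemma 4.2, applied with $x=x_0$ and $\varphi_t=(w_t,v_t)$, shows that the loss is still at least $\Lambda(q,r+m)$.

## 5. Interaction

So far, the hints have not depended on messages from the plant other than its outputs. A plant could also store masked values in the cloud, or ask it to compute on them. Whether this helps depends on the length of the secret.

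### 5.1. Finite secrets

An *interactive protocol* has a secret $\theta$ in an open subset of $\mathbb R^d$, which determines the gain through a $C^1$ map $K(\theta)$. The initial memory $z_0\in\mathbb R^q$ and any additional handshake messages are $C^1$ functions of $(\theta,x_0)$.

In period $k$, the plant draws a finite vector $\xi_k$ of private real coins. The parties then exchange finitely many messages, on a fixed schedule, under the following rules.

- The cloud sends $v_k$ and at most $r$ other words in total. Each of these is a $C^1$ function of $x_0$, the commands up to $v_k$, and all messages received so far.
- The plant sends any finite number of words. These words, its next memory $z_{k+1}\in\mathbb R^q$ and its result are $C^1$ functions of $\theta,z_k,y_k,\xi_k$ and the messages received so far in the period.
- The result equals $K(\theta)x_k$ for all secrets, initial states, commands and coins.

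All these functions may depend on $k$. Any coins of the cloud are known to it and are regarded as fixed.

A *run* of length $k^*$ is a tuple $\varrho=(\theta,x_0,(v_k,\xi_k)_{k<k^*})$. The *view* $\tau_k(\varrho)$ lists $x_0$ and all commands and plant messages that precede period $k$.

A run is *regular* if all the maps $\tau_k$ and $(\theta,\tau_k)$, for $k\le k^*$, have constant rank near it. Regular runs form an open dense set. If the protocol is real analytic, this set has full Lebesgue measure.

**Theorem 5.1.** *Consider an interactive protocol with a $d$-dimensional secret, and let $k^*\ge(d+1)n+q+1$. For every value of the view $\tau_{k^*}$, the gains of the regular runs that produce this view form a set of dimension at most $mn-\Lambda(q,r)$.*

*Proof.* Fix a regular run $\varrho$. Since countably many neighborhoods suffice, we need only consider runs $\varrho'$ near $\varrho$ that have the same view.

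*Step 1: an interval in which nothing leaks.* The integers

$$d_k=\dim d\theta(\ker d\tau_k)=\operatorname{rank}d(\theta,\tau_k)-\operatorname{rank}d\tau_k$$

are constant near $\varrho$, are nonincreasing in $k$, and lie in $[0,d]$. Hence some $k\in\{0,n,\dots,dn\}$ satisfies $d_k=d_{k+n}$. Put $k'=k+n$. At every run near $\varrho$,

$$d\theta(\ker d\tau_k)=d\theta(\ker d\tau_{k'}). \tag{5.1}$$

*Step 2: a variation of the view shared by all $\varrho'$.* By controllability, we can vary the commands $v_k,\dots,v_{k'-1}$ of $\varrho$, linearly in $x\in\mathbb R^n$, so that $x_{k'}$ varies by $x$. Let $\sigma x$ be the resulting first-order variation of $\tau_{k'}$. Its $\tau_k$ part is zero.

By the constant rank theorem, $\tau_{k'}$ maps a neighborhood of $\varrho$ onto a submanifold. The image of $d\tau_{k'}$ is therefore the same at $\varrho'$ as at $\varrho$. Choose a tangent vector $\eta$ at $\varrho'$ with $d\tau_{k'}\eta=\sigma x$.

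We have $\eta\in\ker d\tau_k$. By (5.1), we can subtract an element of $\ker d\tau_{k'}$ to obtain $d\theta\,\eta=0$. We can also set to zero the components of $\eta$ along the commands and coins of period $k'$ and later.

Doing this on a basis makes $\eta=\eta(x)$ linear in $x$. The state $x_{k'}$ is a linear function of $\tau_{k'}$, so along $\eta(x)$ the state $x_{k'+t}$ varies by $A^tx$.

*Step 3: reduction to one-way hints.* Let $Tx$ be the variation of $z_{k'}$ along $\eta(x)$. For $0\le t\le q$, regard the $r$ extra words sent by the cloud in period $k'+t$ as functions of its view. Let $W_tx$ be their derivative, at the common view, when the part $\tau_{k'}$ varies by $\sigma x$ and all later entries are held fixed. The matrix $T$ may depend on $\varrho'$, but the matrices $W_t$ do not.

Suppose that $Tx=0$, and that $CA^ix=0$ and $W_ix=0$ for $i\le t$. We claim that all messages and memory contents in periods $k',\dots,k'+t$ have zero variation along $\eta(x)$. Argue in chronological order. A quantity computed by the plant has zero variation because all its arguments do. For a word sent by the cloud in period $k'+i$, all earlier entries of the view after $\tau_{k'}$ have zero variation. Its variation is therefore a component of $W_ix$, which is zero.

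In particular, the result of period $k'+t$ has zero variation. Since $d\theta\,\eta=0$, this says that $K(\theta')A^tx=0$, where $\theta'$ is the secret of $\varrho'$.

Thus $K(\theta')$ satisfies (4.4) with $\zeta(x)=Tx$ and $\varphi_t(x)=W_tx$. Lemma 4.2 completes the proof. ∎

### 5.2. Precomputed pads

The finiteness of the secret cannot be dropped. We now let the plant read new entries of a secret read-only tape in each period. The tape is prepared in advance and depends on neither the gain nor the trajectory.

Let $\kappa\le n$ and $\kappa_0$ be the largest and smallest controllability indices of $(A,B)$. In Brunovský coordinates [13], the state consists of $m$ shift registers. Let $f_k\in\mathbb R^m$ collect the newest entries of these registers at time $k$. For negative $k$, define $f_k$ from the older entries of $x_0$, extended by zero. Then

$$Kx_k=\sum_{i=0}^{\kappa-1}\Gamma_if_{k-i}, \tag{5.2}$$

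where the matrices $\Gamma_i\in\mathbb R^{m\times m}$ are linear in $K$. The map $K\mapsto(\Gamma_0,\dots,\Gamma_{\kappa_0-1})$ is onto. We set $\Gamma_i=0$ for $i\ge\kappa$.

Put $J=\lfloor\log_2\kappa\rfloor$. For $b=2^j$ with $0\le j<J$, and for integers $i$, define

$$\Gamma^{(b)}(s)=\sum_{l=0}^{2b-1}\Gamma_{2b+l}s^l,\qquad f^{(b,i)}(s)=\sum_{l=0}^{b-1}f_{ib+l}s^l.$$

For each $b$, fix $3b$ distinct real nodes. Only blocks $f^{(b,i)}$ that contain an index greater than $-\kappa$ are processed. Exchanges scheduled for negative periods take place during handshaking. The cloud keeps accumulators $a_k\in\mathbb R^m$, initially zero.

> **Algorithm 2: Decoding with pads**
>
> *For each block $(b,i)$, during periods $(i+1)b,\dots,(i+2)b-1$:*
> 1. Cloud: Send $f^{(b,i)}(s)$ at three new nodes $s$ per period.
> 2. Plant: For each such node, return $\Gamma^{(b)}(s)f^{(b,i)}(s)+\xi$, with a fresh pad $\xi\in\mathbb R^m$.
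> 3. Cloud: After the last reply, interpolate the replies by a polynomial of degree less than $3b$. Add its coefficient of $s^l$ to $a_{(i+2)b+l}$.
>
> *In each period $k\ge0$:*
>
> 4. Cloud: Send $v_k$, $f_k$, $f_{k-1}$ and $a_k$.
> 5. Plant: Read from the tape the contribution $\pi_k$ of the pads to $a_k$, and compute $\Gamma_0f_k+\Gamma_1f_{k-1}+a_k-\pi_k$.

**Theorem 5.2.** *Algorithm 2 decodes every gain with $q=0$ and has zero privacy loss at all times. In each period, it uses at most $3m(J+1)$ extra words from the cloud, $3mJ$ extra words from the plant, and $(3J+2)m^2$ multiplications at the plant.*

*Proof.* The product $\Gamma^{(b)}f^{(b,i)}$ has degree less than $3b$. Without pads, Step 3 would recover it before any of its coefficients is needed. The blocks of size $b$ supply the terms of (5.2) with lags $2b,\dots,4b-1$. These ranges are disjoint and cover $2,\dots,\kappa-1$.

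Interpolation is linear, so

$$a_k=\sum_{i\ge2}\Gamma_if_{k-i}+\pi_k,$$

where $\pi_k$ is a fixed linear combination of pads and can be computed in advance. Step 5 therefore returns $Kx_k$. The plant carries nothing between periods, and the counts follow from Steps 1, 2, 4 and 5.

Let $K'$ be any other gain, with polynomials $\Gamma'^{(b)}$. Replace each pad $\xi$ by

$$\xi+\big(\Gamma^{(b)}(s)-\Gamma'^{(b)}(s)\big)f^{(b,i)}(s),$$

and recompute the entries $\pi_k$. This is a valid tape, and with it the gain $K'$ produces exactly the same messages. ∎

Call a protocol *affine* if the parties run a fixed program made of additions of signals, additions of constants, and multiplications of signals by constants. Only constants of the plant may be secret, and a multiplication by such a constant is a *secret multiplication*. Both algorithms above are affine.

**Proposition 5.3.** *Suppose that an affine protocol can decode every gain in a nonempty open set, with at most $c$ secret multiplications per period. Then, whatever its memory, traffic and tape,*

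$$c\ge\tfrac12m^2\lfloor\log_2\kappa_0\rfloor.$$

*Proof.* Let $R=2^{\lfloor\log_2\kappa_0\rfloor}$ and fix $x_0$. Replacing each $v_l$ by $f_{l+1}$ is a causal change of input with a causal inverse.

Let $\gamma$ list the at most $cR$ secret multipliers used in periods $0,\dots,R-1$. Let $\Phi(\gamma)$ be the block matrix whose $(k,l)$ block, for $0\le k,l<R$, is the derivative of the result in period $k$ with respect to $f_{l+1}$. It is polynomial in $\gamma$ and does not depend on the additive constants. If $\gamma_j$ is used in period $t$, causality implies that the $(k,l)$ block of $\partial\Phi/\partial\gamma_j$ vanishes unless $l\le t\le k$.

When the protocol decodes $K$, (5.2) shows that $\Phi(\gamma)$ is strictly lower triangular and block Toeplitz, with blocks $\Gamma_{k-l-1}$. This is an algebraic condition on $(K,\gamma)$, and it is solvable for an open set of gains. By semialgebraic selection [14], it has a smooth solution $\gamma(K)$ on a smaller open set. Differentiating at one point, we see that the span $\mathcal V$ of the matrices $\partial\Phi/\partial\gamma_j$ contains all strictly lower triangular block Toeplitz matrices.

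For an interval $I$ of periods, let $\mathcal V_I$ be the restriction of $\mathcal V$ to $I\times I$. Only multipliers used in $I$ contribute to it. If $I$ has halves $I'$ and $I''$ of length $b$, the restriction map $\mathcal V_I\to\mathcal V_{I'}\oplus\mathcal V_{I''}$ is therefore onto. Its kernel contains the block Toeplitz matrices supported on $b\le k-l<2b$. Hence

$$\dim\mathcal V_I\ge\dim\mathcal V_{I'}+\dim\mathcal V_{I''}+m^2b.$$

Summing over the dyadic intervals gives $cR\ge\dim\mathcal V\ge\tfrac12m^2R\log_2R$. ∎

For generic systems, $\kappa_0=\lfloor n/m\rfloor$ and $\kappa=\lceil n/m\rceil$. When $n\ge2m$, the least number of secret multiplications per period in an affine protocol that decodes an open set of gains is thus $\Theta(m^2\log(n/m))$. Direct evaluation of $Kx_k$ uses $mn$.

## 6. Conclusion

We determined the memory and communication needed to realize the privacy guarantee of [1] when only outputs are measured. For exact continuous decoders and $C^1$ hints, the least loss is $\Lambda(q,r)$, and a linear time-invariant scheme attains it. On generic long runs, $C^1$ interactive protocols with a finite secret obey the same bound. For fixed $m$ and $p$, the overhead of full privacy can therefore be lowered from order $n$ to order $\sqrt n$, and no further in these models. Precomputed pads lower it to $O(\log n)$.

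These results use the dimension measure of [1]. The constructions make no claim of statistical secrecy, and the stability in Proposition 4.1 is established only for a family of small gains. Proposition 5.3 counts multiplications, and we do not know whether the traffic of Algorithm 2 is also optimal.

## References

[1] A. Sultangazin and P. Tabuada. Symmetries and isomorphisms for privacy in control over the cloud. arXiv:1906.07460, 2019.

[2] K. Zhang, Z. Li, Y. Wang, and N. Li. Privacy-preserving nonlinear cloud-based model predictive control via affine masking. arXiv:2112.10625, 2021.

[3] T. Hosseinalizadeh, N. Schlüter, M. Schulze Darup, and N. Monshizadeh. Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge. arXiv:2401.05835, 2024.

[4] D. G. Luenberger. Observers for multivariable systems. *IEEE Trans. Automat. Control*, 11, 1966.

[5] J. R. Roman and T. E. Bullock. Design of minimal order stable observers for linear functions of the state via realization theory. *IEEE Trans. Automat. Control*, 20, 1975.

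[6] H. Kimura. Geometric structure of observers for linear feedback control laws. *IEEE Trans. Automat. Control*, 22, 1977.

[7] T. Fernando. Complete characterization of minimum-order functional observers from Darouach to Luenberger. arXiv:2609.37992, 2026.

[8] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[9] H. Corrigan-Gibbs and D. Kogan. Private information retrieval with sublinear online time. In *EUROCRYPT*, 2020.

[10] M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *J. Comput. System Sci.*, 9, 1974.

[11] W. G. Gardner. Efficient convolution without input-output delay. *J. Audio Eng. Soc.*, 43, 1995.

[12] M. S. Paterson, M. J. Fischer, and A. R. Meyer. An improved overlap argument for on-line multiplication. In *Complexity of Computation*, SIAM–AMS Proceedings 7, 1974.

[13] P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 6, 1970.

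[14] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
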